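# REVISITING THE SAMPLE COMPLEXITY OF α-DIVERGENCE PPO: A PROOF BY ONE CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal Policy Optimization (PPO) takes several gradient steps on each batch. When its clip is replaced by an α-divergence penalty, a projected version is known to reach global accuracy $\bar\varepsilon$, up to approximation error, from $\mathcal O(\bar\varepsilon^{-3})$ trajectories. However, the existing proof takes about sixteen pages and relies on matrix concentration and an expansion of the batch maximizer. We give an elementary proof of about two pages, which compares the inner iterates directly with an explicit unbiased estimate of the natural gradient. It recovers the theorem with its original algorithm and parameters. It also removes the Lipschitz Hessian assumption and lets α depend on the current batch.

## 1 INTRODUCTION

Policy-gradient methods that reuse a batch produce an update that depends nonlinearly on the data. Their analysis turns on one question: *how far is the mean of this update from the natural gradient?* A batch of $N$ samples fluctuates at the scale $1/\sqrt N$, but its contribution to the bias can be as small as $1/N$.

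Anonymous (2027), which we call the source paper, establishes this for an α-divergence penalty. We mark its numbering with the prefix "S-". Its main result, Theorem S-4.2, gives global convergence from $\mathcal O(\bar\varepsilon^{-3})$ trajectories, and its proof is the only one we know of. That proof links the natural gradient to a population maximizer, the population maximizer to a batch maximizer, and the batch maximizer to the last iterate. The middle link alone needs Lipschitz bounds on Hessians, sub-exponential norms, three Bernstein bounds, fourth moments and a measurable selection.

In this work, we use neither maximizer. We write down a point $v$ whose mean is exactly the natural gradient, and bound the distance from the iterates to $v$. Our contributions are the following:

1. We replace the three links by one scalar recursion (Proposition 4.1). The objective is differentiated once, and the only statistical estimate is the variance of a sample mean.
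2. We deduce Theorem S-4.2 with its exact parameters, on its whole accuracy range, for both fixed and adaptive α (Theorem 4.2). No lemma of the source paper is used.
3. The same proof needs no Hessian assumption, and α may be chosen after seeing the batch.

## 2 Background

### 2.1 Reinforcement Learning

Take a Markov decision process with discount $\gamma\in(0,1)$, rewards in $[-R,R]$ with $R>0$, and a fixed initial distribution. For a policy $\pi$, let $J(\pi)$ be the return, $Q^\pi$ and $A^\pi$ the action-value and advantage functions, and $d^\pi$ and $\nu^\pi$ the normalized discounted state and state-action occupancy measures. Policies $\pi_\theta(a|s)>0$ are jointly measurable, with score $u_\theta=\nabla_\theta\log\pi_\theta(a|s)$. We write $J(\theta)=J(\pi_\theta)$.

We import the performance difference lemma (Kakade & Langford, 2002) and the policy gradient theorem (Sutton et al., 2000):

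$$J(\pi')-J(\pi)=\frac{\mathbb E_{\nu^{\pi'}}[A^\pi]}{1-\gamma},\qquad \nabla J(\theta)=\frac{\mathbb E_{\nu^{\pi_\theta}}[A^{\pi_\theta}u_\theta]}{1-\gamma}=\frac{\mathbb E_{\nu^{\pi_\theta}}[Q^{\pi_\theta}u_\theta]}{1-\gamma}.\tag{1}$$

The Fisher matrix is $F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[u_\theta u_\theta^\top]$, and the natural gradient is $\omega^*(\theta)=F(\theta)^{-1}\nabla J(\theta)$.

Data come from the sampler of Agarwal et al. (2021, Algorithm 3). From two trajectories, it returns $(s,a)\sim\nu^{\pi_\theta}$ and an estimate $\hat A$ with $\mathbb E[\hat A\mid s,a]=A^{\pi_\theta}(s,a)$. This estimate is $\pm2$ times a sum of $H$ rewards, where $H$ is geometric with $\mathbb EH=1/(1-\gamma)$ and $\mathbb EH^2\le2/(1-\gamma)^2$.

### 2.2 Divergences

The α-divergence generator is determined by $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(w)=w^{\alpha-2}$. Substituting $z=w^\tau$ in $f_\alpha'(w)=\int_1^w z^{\alpha-2}dz$ gives, for every real α,

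$$w f_\alpha'(w)=\log w\int_0^1 w^{1-\tau+\tau\alpha}\,d\tau.\tag{2}$$

Given $N$ independent samples $(s_i,a_i,\hat A_i)$ drawn at $\theta$ and constants $a_0,\epsilon>0$, the penalized batch objective is

$$\hat L(\theta')=\frac1N\sum_{i=1}^N\Big[\hat A_iw_i-\frac{a_0}{\epsilon}f_\alpha(w_i)\Big],\qquad w_i=\frac{\pi_{\theta'}(a_i|s_i)}{\pi_\theta(a_i|s_i)}.\tag{3}$$

## 3 Revisiting the penalized update

### 3.1 Inner-loop dynamics

Fix $\theta$, and abbreviate $F=F(\theta)$ and $\omega^*=\omega^*(\theta)$. Set $\eta=\epsilon(1-\gamma)/a_0$ and change variables to $\theta'=\theta+\eta x$. With $y_i=\hat A_i/(1-\gamma)$, $u_i=u_\theta(s_i,a_i)$ and $u_i'=u_{\theta'}(s_i,a_i)$, the rescaled gradient is

$$g(x):=\frac{(\nabla\hat L)(\theta+\eta x)}{1-\gamma}=\frac1N\sum_i\Big(y_i-\frac{f_\alpha'(w_i)}{\eta}\Big)w_iu_i'=\frac1N\sum_i(y_i-u_i^\top x)u_i+\Delta(x).\tag{4}$$

The last equality defines $\Delta(x)$, which is of order $\eta$ by Lemma A.1. The inner loop is therefore a perturbed gradient method for a least-squares problem, and α appears only in the perturbation.

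### 3.2 Which point do the iterates approach?

Let $\hat F=\frac1N\sum_iu_iu_i^\top$, and define

$$v=\omega^*+F^{-1}\frac1N\sum_i(y_i-u_i^\top\omega^*)u_i.\tag{5}$$

This point is used only in the analysis. By equation 1, $\mathbb E[y_iu_i]=\nabla J(\theta)=F\omega^*$, so $\mathbb Ev=\omega^*$. Substituting equation 5 into equation 4 gives the identity behind the proof:

$$g(x)=F(v-x)+(F-\hat F)(x-\omega^*)+\Delta(x).\tag{6}$$

The first term pulls $x$ toward $v$. At $x=v$, the second term is a product of two centered sample means, which explains the order $1/N$.

## 4 Theoretical guarantees

**Assumptions.** Let $\pi^*$ be an optimal policy, $J^*=J(\pi^*)$ and $\nu^*=\nu^{\pi^*}$. Suppose that $\mathrm{KL}_0=\mathbb E_{s\sim d^{\pi^*}}D_{\rm KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))$ is finite. We keep Assumptions S-3 and S-4.

**Assumption 1** (Smooth score). *For all $\theta,\theta'$ and $(s,a)$, $\|u_\theta\|\le G$ and $\|u_{\theta'}-u_\theta\|\le B\|\theta'-\theta\|$.*

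**Assumption 2** (Fisher matrix and approximation error). *There is $\mu>0$ such that, for all $\theta$, $F(\theta)\succeq\mu I$ and $\mathbb E_{\nu^*}[(A^{\pi_\theta}-(1-\gamma)u_\theta^\top\omega^*(\theta))^2]\le\epsilon_{\rm bias}$.*

We do not need Assumption S-5, which asks that $\nabla^2_\theta\log\pi_\theta$ be $B_2$-Lipschitz.

Let $c$ bound $|\alpha-2|$. For fixed α we take $c=|\alpha-2|$. For a rule with values in $[\alpha_{\min},\alpha_{\max}]$ we take $c=c_{\max}:=\max(2-\alpha_{\min},\alpha_{\max}-2)$. Define

$$\kappa=\frac{G^2}{\mu},\qquad W=\frac{GR}{(1-\gamma)^2\mu},\qquad S=\Big(1+\frac c2\Big)G^2+B,\qquad\lambda=\frac{\eta SGW}{\mu}.\tag{7}$$

Then $\kappa\ge1$, since $F\preceq G^2I$. Also $\|\omega^*\|\le W$, by equation 1 and $|Q^\pi|\le R/(1-\gamma)$.

**Algorithm.** Iteration $k$ draws a fresh batch at $\theta=\theta_k$. Starting from $\theta_k$, it runs $T$ gradient ascent steps on equation 3, each projected onto $\{\theta':\|\theta'-\theta_k\|\le4W\eta\}$. The step size is $h\epsilon/a_0$, where $h=24/(3\mu+160G^2)$. These are the radius and step size of equations S-15 and S-82. In the variable $x$, with $\Pi$ the projection onto $\{\|x\|\le4W\}$,

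$$x_0=0,\qquad x_{t+1}=\Pi\big(x_t+hg(x_t)\big),\qquad\theta_{k+1}=\theta_k+\eta x_T.\tag{8}$$

The value of α may be any measurable function of the past and current batches with $|\alpha-2|\le c$.

**Analysis.** Let $m=\frac1N\sum_i|y_i|$. We measure the noise of a batch by a single number $Z\ge0$:

$$Z^2=\frac{\|\hat F-F\|_{\rm Fro}^2}{\mu^2}+\frac{\|v-\omega^*\|^2}{W^2}+\frac{(m-\mathbb Em)^2}{G^2W^2}.\tag{9}$$

**Proposition 4.1** (Distance to an unbiased point). *Under Assumptions 1 and 2, $\mathbb EZ^2\le25\kappa^2/N$ at every $\theta$. If $\lambda\le10^{-3}$, then for every batch,*

$$\|x_T-v\|\le W\Big(3150\,Z^2+10\lambda+\tfrac32e^{-T/(8\kappa)}\Big).\tag{10}$$

*(Proof in Appendix A.2.)*

The parameters of equation S-87 are

$$\eta=\frac{\bar\varepsilon}{4C_\eta},\quad K=\Big\lceil\frac{4\,\mathrm{KL}_0}{\eta\bar\varepsilon}\Big\rceil,\quad N=\Big\lceil\frac{4GC_N}{\bar\varepsilon}\Big\rceil,\quad T=\Big\lceil\frac{160\kappa}{3}\log\frac{16GW}{\bar\varepsilon}\Big\rceil,\tag{11}$$

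with $a_0=c_aR/(1-\gamma)$ for a fixed $c_a>0$. Appendix B writes out $C_\eta$ and $C_N$. Our convergence proof uses only that

$$C_\eta\ge\frac{4G^2W^2S}{\mu}+8BW^2,\qquad C_N\ge10^6\kappa^2W.\tag{12}$$

As in the source paper, $\mathcal O(\cdot)$ suppresses polynomial factors in $G$, $B$, $B_2$ and $1/\mu$. For us, $B_2\ge0$ is only a number in the formula for $C_N$, and it may be set to zero.

**Theorem 4.2** (Global convergence and sample complexity). *Let Assumptions 1 and 2 hold, and let*

$$0<\bar\varepsilon\le\bar\varepsilon_1:=\min\Big\{\frac Re,\ 4\sqrt{\mathrm{KL}_0C_\eta},\ \frac{\mu C_\eta}{250\,SGW}\Big\}.$$

*With the parameters of equation 11,*

$$J^*-\frac1K\sum_{k=0}^{K-1}\mathbb E[J(\theta_k)]\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\bar\varepsilon.$$

*These parameters satisfy $\epsilon=\mathcal O\big(\frac{(1-\gamma)^2\bar\varepsilon}{(1+c)R}\big)$, $N=\mathcal O\big(\frac{(1+c)R}{(1-\gamma)^2\bar\varepsilon}\big)$, $K=\mathcal O\big(\frac{\mathrm{KL}_0(1+c)R^2}{(1-\gamma)^4\bar\varepsilon^2}\big)$ and $T=\mathcal O\big(\log\frac{R}{(1-\gamma)\bar\varepsilon}\big)$. The number of trajectories is*

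$$2NK=\mathcal O\Big(\frac{\mathrm{KL}_0(1+c)^2R^3}{(1-\gamma)^6\bar\varepsilon^3}\Big).$$

*(Proof in Appendix A.3, with the orders read off in Appendix B.)*

The threshold $\bar\varepsilon_0$ of the source paper is at most $\bar\varepsilon_1$ (Appendix B), so Theorem 4.2 contains Theorem S-4.2. It also extends it in three ways:

- The rate holds without Assumption S-5, in whose absence the source paper obtains $\mathcal O(\bar\varepsilon^{-4})$.
- The rule for α may read the current batch, whereas the source paper's proof allows only earlier batches.
- The accuracy range has no explicit dependence on the dimension of $\theta$.

## 5 Related work

**Natural policy gradient.** The least-squares view of the natural gradient goes back to Kakade (2001). Our outer loop is the KL-potential argument of Agarwal et al. (2021) and Liu et al. (2020). It uses the observation of Mondal & Aggarwal (2024) that only the conditional mean of the update enters at first order. We reprove this step for completeness. The plan of combining it with an $\mathcal O(1/N)$ bias bound for the penalized update belongs to Anonymous (2027).

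**Bias of M-estimators.** The point $v$ is the classical influence-function approximation to a least-squares estimator (van der Vaart, 1998). Kuchibhotla (2018) bounds the error of such approximations deterministically by fixed-point arguments, which is the closest precedent we know for Proposition 4.1. Zhang et al. (2013) control the bias of empirical minimizers under a Lipschitz Hessian, and show that without one it can be of order $1/\sqrt N$. That obstruction is harmless here, because the nonlinear part of $g$ is $\mathcal O(\eta)$ and the theorem already pays for an error of this size.

**Population-to-sample analysis.** Treating a sample iteration as a perturbed population contraction is a standard method (Balakrishnan et al., 2017; Stankewitz et al., 2021). We center the contraction at the random point $v$, which cancels the first-order noise.

**Batch reuse.** Döring et al. (2026) prove stationarity bounds for clipped PPO with reshuffled minibatches. Huang et al. (2026) prove global guarantees for KL-regularized PPO variants with softmax linear policies in contextual bandits. Both concern different algorithms from equation 8.

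## 6 Conclusion

We reproved the sample complexity of α-divergence PPO without locating any maximizer. After a rescaling, the inner loop contracts toward an unbiased estimate of the natural gradient, up to a term quadratic in the noise and a term linear in the step size. This one estimate replaces Lemmas S-D.2, S-D.3 and S-D.4, as well as the separate argument for adaptive α.

**Limitations and future work.** Like Theorem S-4.2, our result concerns a projected update with a constant penalty weight and unbiased advantages. The practical weight $|\hat A|$ is not covered. We have not optimized the constants, and other algorithms attain $\mathcal O(\bar\varepsilon^{-2})$ (Mondal & Aggarwal, 2024).

## REFERENCES

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

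Anonymous. Revisiting Amari's α-divergence to improve clipped surrogate PPO. Under review at *ICLR*, 2027.

Sivaraman Balakrishnan, Martin J. Wainwright, and Bin Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1), 2017.

Leif Döring, Daniel Schmidt, Moritz Melcher, Sebastian Kassing, Benedikt Wille, Tilman Aach, and Simon Weissmann. An approximate ascent approach to prove convergence of PPO. *arXiv:2602.03386*, 2026.

Audrey Huang, Nan Jiang, Sham M. Kakade, Sadhika Malladi, Akshay Krishnamurthy, and Dylan J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. *arXiv:2611.14467*, 2026.

Sham Kakade. A natural policy gradient. In *NIPS*, 2001.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Arun Kumar Kuchibhotla. Deterministic inequalities for smooth M-estimators. *arXiv:1809.05172*, 2018.

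Yanli Liu, Kaiqing Zhang, Tamer Başar, and Wotao Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. In *NeurIPS*, 2020.

Washim Uddin Mondal and Vaneet Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. In *AISTATS*, 2024.

Bernhard Stankewitz, Nicole Mücke, and Lorenzo Rosasco. From inexact optimization to learning via gradient concentration. *arXiv:2106.05397*, 2021.

Richard S. Sutton, David McAllester, Satinder Singh, and Yishay Mansour. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 2000.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Yuchen Zhang, John C. Duchi, and Martin J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

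## A Proofs of the results of Section 4

### A.1 The gradient is almost linear

**Lemma A.1** (Linearization). *If $\lambda\le10^{-3}$ and $\|x\|\le4W$, then $\|\Delta(x)\|\le1.1\,\eta S\,(m+6GW)\,\|x\|$.*

*Proof.* Consider one sample and drop its index. Put $\delta=\eta\|x\|$ and $\ell=\log w$. Assumption 1 gives

$$|\ell|\le G\delta,\qquad|\ell-\eta u^\top x|\le B\delta^2/2,\qquad\|u'-u\|\le B\delta.$$

For $|\beta|\le2+c$ we have $|\beta\ell|\le8(1+c/2)\eta GW\le8\lambda$, since $1+c/2\le S/\mu$. Hence $|w^\beta-1|\le1.1|\beta\ell|$, and

$$\|w^\beta u'-u\|\le1.1\,(|\beta|G^2+B)\,\delta.\tag{13}$$

By equation 2, the sample's term in $\Delta(x)$ equals

$$y\,(wu'-u)-\frac\ell\eta\int_0^1\big(w^{1-\tau+\tau\alpha}u'-u\big)\,d\tau-\frac{\ell-\eta u^\top x}{\eta}\,u.$$

The exponent satisfies $|1-\tau+\tau\alpha|\le1+\tau(1+c)\le2+c$. By equation 13, the norm of this term is at most

$$1.1|y|(G^2+B)\delta+1.1\,G\|x\|\Big(\frac{3+c}{2}G^2+B\Big)\delta+\frac{B}{2}G\|x\|\delta\ \le\ 1.1\,S\delta\Big(|y|+\frac32G\|x\|\Big).$$

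Using $\|x\|\le4W$ in the last bracket and averaging over the batch proves the claim. □

### A.2 Inner-loop analysis

*Proof of Proposition 4.1.* We bound $\mathbb EZ^2$, and then prove equation 10 for large and for small $Z$.

**Bounding the noise.** The sampler satisfies $|y_i|\le2RH/(1-\gamma)$. Therefore

$$\mathbb E|y_i|\le\frac{2\mu W}{G}\le2GW,\qquad\mathbb Ey_i^2\le8\Big(\frac{\mu W}{G}\Big)^2.$$

The three terms of $Z^2$ are the squared norms of the centered sample means of

$$\frac{u_iu_i^\top}{\mu},\qquad\frac{(y_i-u_i^\top\omega^*)F^{-1}u_i}{W},\qquad\frac{|y_i|}{GW}.$$

These variables have second moments at most $\kappa^2$, $(\sqrt8+\kappa)^2\le16\kappa^2$ and $8/\kappa^2\le8\kappa^2$, respectively. Independence across samples gives $\mathbb EZ^2\le25\kappa^2/N$.

**Bounding the distance when $Z>1/25$.** The projection alone gives

$$\|x_T-v\|\le\|x_T\|+\|\omega^*\|+\|v-\omega^*\|\le(5+Z)W\le3150\,WZ^2.$$

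**Bounding the distance when $Z\le1/25$.** Now $\|v\|\le1.04W$, so $\Pi v=v$. Also $m\le2.04\,GW$, so Lemma A.1 gives $\|\Delta(x_t)\|\le9\mu\lambda\|x_t\|$. Since $hG^2\le1$, we have $\|I-hF\|\le1-h\mu$.

Let $d_t=\|x_t-v\|$. The projection is nonexpansive, so equation 6 yields

$$\begin{aligned}
d_{t+1}&\le\big\|(I-hF)(x_t-v)+h(F-\hat F)(x_t-\omega^*)+h\Delta(x_t)\big\|\\
&\le(1-h\mu)\,d_t+h\mu Z\,(d_t+WZ)+9h\mu\lambda\,(d_t+1.04W)\\
&\le(1-0.95\,h\mu)\,d_t+h\mu W\,(Z^2+9.36\lambda),
\end{aligned}$$

where the last line uses $Z+9\lambda\le0.05$. Summing the geometric series from $d_0=\|v\|\le1.04W$ gives

$$d_T\le1.04\,We^{-0.95h\mu T}+\frac{W(Z^2+9.36\lambda)}{0.95}.$$

Finally, $0.95\,h\mu=22.8/(3+160\kappa)\ge1/(8\kappa)$ and $9.36/0.95<10$, which proves equation 10. □

Neither $v$ nor $Z$ involves α, and equation 10 holds batch by batch. The way α is chosen therefore plays no role.

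### A.3 Outer-loop analysis and assembly

*Proof of Theorem 4.2.* The third entry of $\bar\varepsilon_1$ gives $\lambda\le10^{-3}$. Write $\omega_k$, $v_k$ and $\omega_k^*$ for $x_T$, $v$ and $\omega^*$ at iteration $k$. Set

$$\Phi_k=\mathbb E_{\nu^*}\Big[\log\frac{\pi_{\theta_k}}{\pi_{\theta_0}}\Big],\qquad p_k=\mathbb E_{\nu^*}[u_{\theta_k}].$$

Then $\|p_k\|\le G$, $\Phi_0=0$ and $|\Phi_k|\le4GW\eta k$. Moreover $\Phi_K\le\mathrm{KL}_0$, because $\mathrm{KL}_0-\Phi_K$ is an average of KL divergences.

**Bounding one step.** The Lipschitz score and $\|\omega_k\|\le4W$ give

$$\Phi_{k+1}-\Phi_k\ge\eta\,p_k^\top\omega_k-8BW^2\eta^2\ge\eta\,p_k^\top v_k-\eta G\|\omega_k-v_k\|-8BW^2\eta^2.$$

The batch is fresh, so $\mathbb E[v_k\mid\theta_k]=\omega_k^*$. By Assumption 2, Jensen's inequality and equation 1,

$$\mathbb E[p_k^\top v_k\mid\theta_k]=p_k^\top\omega_k^*\ge\frac{\mathbb E_{\nu^*}[A^{\pi_{\theta_k}}]-\sqrt{\epsilon_{\rm bias}}}{1-\gamma}=J^*-J(\theta_k)-\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}.$$

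We take expectations, apply Proposition 4.1, sum over $k<K$ and divide by $\eta K$. Since $3150\cdot25\le10^5$,

$$\begin{aligned}
&J^*-\frac1K\sum_{k<K}\mathbb E[J(\theta_k)]-\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}\\
&\qquad\le\big(10GW\lambda+8BW^2\eta\big)+\frac{10^5\kappa^2GW}{N}+\frac32GWe^{-T/(8\kappa)}+\frac{\mathrm{KL}_0}{\eta K}.
\end{aligned}\tag{14}$$

**Bounding the four terms.** Equations 11 and 12 give $4GW\lambda+8BW^2\eta\le C_\eta\eta=\bar\varepsilon/4$, so the first term is at most $5\bar\varepsilon/8$. By the same equations, the other three are at most $\bar\varepsilon/32$, $3\bar\varepsilon/32$ and $\bar\varepsilon/4$. These four bounds sum to $\bar\varepsilon$. □

## B The parameters of the source paper

This appendix only substitutes definitions, to match Theorem 4.2 with Theorem S-4.2.

**Constants.** In the source paper's notation, $\mu_F=\mu$, $G_\omega=2W$, $c_r=4W$ and $c_0=3/(160\kappa)$. Let $A_\infty\le2R/(1-\gamma)$ be its bound on the advantages, and put $\Gamma=G^3+GB+B_2$ and $\sigma=\sqrt{128(1+16\kappa^2)}$. By equations S-33, S-56 and S-80, its constants $C_\eta=GC_{\rm prox}+Bc_r^2/2$ and $C_N=C_ba_0/(1-\gamma)$ are

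$$C_\eta=\frac{4G^2W^2S}{\mu}+8BW^2+\frac{2GW(G^2+B)A_\infty}{(1-\gamma)\mu},$$

$$C_N=W\Big[8+2560\kappa(1+6\kappa)+(2+64\kappa+1310720\kappa^2)\sigma+\frac{20\,(18c_a(1+c)+32)\,G\Gamma\sigma^2}{c_a^2\mu^2}\Big].$$

Dropping nonnegative terms gives equation 12.

**Accuracy range.** By equation S-88, $\bar\varepsilon\le\bar\varepsilon_0$ implies $\bar\varepsilon\le R/e$, $\bar\varepsilon\le4\sqrt{\mathrm{KL}_0C_\eta}$ and $\epsilon\le\epsilon_0$. The last entry in the definition of $\epsilon_0$ (equation S-57) gives

$$\epsilon_0\le\frac{a_0\mu}{2304\,(1-\gamma)W(1+c_{\max})\Gamma}.$$

Since $GS\le(1+c_{\max})\Gamma$, it follows that $\lambda\le1/2304$. The third entry of $\bar\varepsilon_1$ asks only that $\lambda\le10^{-3}$, so $\bar\varepsilon_0\le\bar\varepsilon_1$.

**Orders.** Let $Y=R/(1-\gamma)^2$, so that $GW=\kappa Y$. The formulas above give

$$2(1+c)\kappa^3Y^2\le C_\eta=\mathcal O\big((1+c)Y^2\big),\qquad C_N=\mathcal O\big((1+c)Y\big).$$

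Hence $\epsilon=c_aY\eta\le c_a\bar\varepsilon/(8(1+c)Y)$. For $\bar\varepsilon\le\bar\varepsilon_1$, each quantity rounded up in equation 11 is at least one, so rounding at most doubles it. This gives $N=\mathcal O((1+c)Y/\bar\varepsilon)$ and $K=\mathcal O(\mathrm{KL}_0(1+c)Y^2/\bar\varepsilon^2)$. The order of $T$ follows from $e\le Y/\bar\varepsilon\le\big(R/((1-\gamma)\bar\varepsilon)\big)^2$. Each of the $NK$ samples uses two trajectories, which gives the count in Theorem 4.2.
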